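\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Identifying the Effect of a Future Intervention:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forastiere, Li and Baccini express the mean potential outcome under a future
time-varying treatment as a historical regression, averaged over a forecast of
the pre-treatment history. We give a proof in two steps. The chain rule shows
that the laws of a past and a future treatment episode, given their starting
histories, differ only by a product of treatment probabilities. One summation
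then yields the formula. Only one of the two original transportability
assumptions is used. Read literally, the original proposition is false:
counterexamples show that three conditions used implicitly in its proof cannot
be omitted. One of them excludes feedback from covariates and outcomes to
treatment during the treatment window. Our argument also covers the case with
feedback, where it gives the exact error of the regression formula and a
g-formula that remains valid.
\end{abstract}

\section{Introduction}

\subsection{Background}

Evidence about a policy is collected in one period and acted on in another.
Methods that carry a trial result to a new population rely on measuring effect
modifiers in that population \citep{cole,dahabreh}. When the target lies in the
future, the modifiers must themselves be forecast.

\citet{flb}, henceforth FLB, formalized this problem. Their main result,
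Proposition~3, allows a time-varying treatment with latency and carry-over. Its
proof has five steps. It expands the estimand as a fourfold sum, and transports
the innermost regression by an assumption on potential outcomes. It then
transports the intermediate modifiers by a second assumption and collapses the
sum. Finally it applies consistency, and derives the law of the pre-treatment
history recursively. We know of no other proof. Later work uses different
structure, such as separable temporal effects \citep{parikh} or panel models
\citep{shen}. \citet{rabel} give a general calculus of invariant mechanisms.

The tools we use are classical. Factoring a longitudinal law into treatment and
non-treatment terms is the basis of the g-formula \citep{robins86}. The account
closest to ours is that of \citet[Equation~(1) and Definition~5.1]{dd}, who
compare observational and interventional regimes directly. The role of
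exogeneity in giving a regression on treatment history a causal meaning is
explained by \citet{robins99}, and \citet{zhang} study its failure in epidemics.
Writing a selection bias as a covariance divided by a selection probability is
familiar from survey nonresponse \citep{bethlehem}.

\subsection{Objectives}

Our objective is a short, self-contained proof of FLB's result. The
simplification comes from applying the stable unit treatment value assumption
(SUTVA) at the future date, where treatment is set by intervention. All
treatment paths with the same summary then have the same conditional mean
outcome. Once the historical outcome is centered at this mean, the paths can
simply be added up. There is no separate transport of potential outcomes, and no
need to compare past and future frequencies of the paths. FLB's Assumption~6 is
never used.

The proposition cannot be proved from its printed hypotheses alone, because they
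admit counterexamples. FLB's proof also uses a Markov property, a buffer long
enough to contain the relevant lags, and the absence of feedback. We prove their
conclusion under these conditions, for arbitrary latency, carry-over, treatment
summary and forecast horizon, and we show that none of the three can simply be
dropped. Given the first two, the same proof determines exactly when their
formula holds, and supplies a correct formula when it does not.

Section~\ref{sec:notation} fixes notation and states the original claim.
Section~\ref{sec:example} presents an example with feedback.
Section~\ref{sec:main} contains the identification result,
Section~\ref{sec:issues} examines the three implicit conditions, and
Section~\ref{sec:discussion} concludes. Appendix~\ref{sec:exposure} treats
interventions on an exposure. The proofs are in Appendix~\ref{sec:proofs}.

\section{Notation and Set Up}
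\label{sec:notation}

We fix a unit and condition throughout on its baseline covariates. Covariates
$X_k$, binary treatments $Z_k$ and outcomes $Y_k$ occur in the order
$X_1,Z_1,Y_1,X_2,\dots$, and are observed for $k\le T$. The word ``earlier''
refers to this order. Covariates and outcomes are both called \emph{modifiers}.
Variables dated before $1$ take a dummy value, and $X_{j:k}=(X_j,\dots,X_k)$.
Outcomes, actual or potential, are integrable. Like FLB, we write formulas for
discrete variables; Remark~\ref{rem:general} covers the general case.

Let $B\ge0$ be the latency and $K\ge0$ the carry-over. For nonnegative lags with
$L_x\ge K$ and $L_y>K$, the \emph{histories} of $X_k$ and $Y_k$ are
\begin{align*}
\cH_k^X&=(Z_{k-1-L_z:k-1},\ X_{k-1-L_{xx}:k-1},\ Y_{k-1-L_{xy}:k-1}),\\
\cH_k^Y&=(Z_{k-B-K:k-B},\ X_{k-B-L_x:k-B},\ Y_{k-B-L_y:k-B}),
\end{align*}
with $Y_k$ itself removed from $\cH_k^Y$ if $B=0$.

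Fix a buffer length $M$. The \emph{episode} ending at date $s$ consists of all
variables dated $s-B-K-M,\dots,s-B$, together with $Y_s$. We split it into three
parts:
\begin{itemize}
\item the treatment window $W_s=Z_{s-B-K:s-B}$, with a binary summary
$D_s=h(W_s)$;
\item the entries $C_s$ that are earlier than the first of these treatments;
\item the remaining entries $U_s$, all modifiers, the last of which is $Y_s$.
\end{itemize}
We write $y$ for the last entry of a value $u$ of $U_s$. FLB take
$M=\max(L_x,L_y,L_{xx},L_{xy})$. Our $C_s$ is then their pair
$(\overline{\mathbf R}_{is},\overline{\mathbf G}_{is})$, and $U_s$ is their
$\overline{\mathbf V}_{is}$ together with the final outcome.

To pool the past, draw a date $A$ from any distribution on $\{B+K+1,\dots,T\}$,
independently of the process. Let $P$ be the law of the historical episode
$(C,W,U)=(C_A,W_A,U_A)$, and put $D=h(W)$ and $Y=Y_A$. For a treatment level $d$
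in the range of $h$, the historical regression is
\[
m(c)=\E[Y\mid D=d,\ C=c].
\]

Fix a future date $t>T$. Let $f$ be the law of $C_t$ when the treatments between
the observed period and the window $W_t$ are set to given values $\tilde z_k$.
FLB's Proposition~3 asserts that the potential outcome $Y_t(d)$ satisfies
\begin{equation}
\label{eq:flb}
\E[Y_t(d)]=\sum_c m(c)f(c),
\end{equation}
and that $f$ is given by the product of historical transition laws in
\eqref{eq:f} below.\footnote{We have repaired three omissions in their displays.
The regression must condition on $\overline{\mathbf R}_{it}$, and the product
must include the law of the observed history; both appear in their proof. The
product also needs a factor for $X_{t-B-K}$, which belongs to
$\overline{\mathbf R}_{it}$.} Its hypotheses are:
\begin{enumerate}
\item[(i)] SUTVA and consistency;
\item[(ii)] on $D_k=d$, the law of $Y_k(d)$ given $\cH_k^Y$ is the same at past
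and future dates (their Assumption~6);
\item[(iii)] the laws of $X_k$ given $\cH_k^X$ and of $Y_k$ given $\cH_k^Y$ are
the same at all dates (their Assumption~7);
\item[(iv)] the future support of $C_t$ lies in its historical support.
\end{enumerate}

\section{A Motivating Example: A Restriction with No Effect}
\label{sec:example}

In all our examples $T$ is large, $A$ is uniform on the second half of the
observed period, $t\ge T+B+K+1$, and unspecified lags are zero. A variable whose
defining rule refers to a date before $1$ is an independent fair bit. A
\emph{noisy copy} of a bit is obtained by flipping it with probability $1/4$,
independently of everything else.

Let the $X_k$ be independent fair bits indicating high epidemic pressure. During
the observed period, the restriction indicator $Z_k$ is a noisy copy of $X_k$.
High mortality follows high pressure by one day, whatever the treatment, so
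$Y_k=X_{k-1}$. Take $B=K=L_x=1$, $L_y=2$, $h(w_1,w_2)=\max(w_1,w_2)$ and $d=0$.
We are thus forecasting mortality after two days without restrictions.

Hypotheses (i)--(iii) hold, since each $X_k$ is a fresh fair bit and each outcome
copies an entry of its history. Hypothesis (iv) holds because every pattern of
bits with $y_k=x_{k-1}$ has positive probability in the past. Past treatment is
even sequentially randomized.

Now $D_s=0$ means $Z_{s-2}=Z_{s-1}=0$, and $(X_{s-1},Z_{s-1})$ is independent of
$(C_s,Z_{s-2})$. Hence, for every buffer length,
\[
m(c)=\Pr(X_{s-1}=1\mid Z_{s-1}=0)=\tfrac14,
\qquad\text{whereas}\qquad
\E[Y_t(0)]=\tfrac12 .
\]
So \eqref{eq:flb} fails. Past treatment responded to a covariate that arose
inside the window, and $m$ does not adjust for it.

\section{Predicting the Impact of a Time-Varying Treatment}
\label{sec:main}

\subsection{Potential outcomes and causal estimand}

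Let $X_k(z)$ and $Y_k(z)$ be the potential values under a treatment sequence $z$.
Each depends only on earlier treatments of the same unit.

\begin{assumption}[SUTVA and Consistency]
\label{ass:sutva}
\textit{The outcome $Y_k(z)$ depends on $z$ only through $h(z_{k-B-K:k-B})$, and
is written $Y_k(d)$ when this summary equals $d$. The observed modifiers are the
potential values under the observed treatments.}
\end{assumption}

Put $a=t-B-K$, and let $\tau\le\min(T,a-1)$ be the last date left free of
intervention. Ordinarily $\tau=T$; a smaller value lets the intervention overlap
the observed period. For $w\in h^{-1}(d)$, \emph{plan $w$} is the treatment
sequence
\[
(Z_{1:\tau},\ \tilde z_{\tau+1:a-1},\ w,\ 0,0,\dots).
\]
We write $P_w$, $\E_w$ and $\Cov_w$ for probabilities, means and covariances
under this plan. The plans agree before date $a$, so they all produce the same
$C_t$, whose law is $f$. The estimand is $\E[Y_t(d)]$. FLB's future average
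treatment effect is its contrast between $d=1$ and $d=0$, averaged over target
units and dates.

\subsection{Identification under temporal transportability}

\begin{assumption}[Temporal Transportability of Modifiers]
\label{ass:transport}
\textit{For each plan $w$ there are kernels $q_X$ and $q_Y$, not depending on
$k$, such that
\[
X_k\mid\cH_k^X\sim q_X(\cdot\mid\cH_k^X),\qquad
Y_k\mid\cH_k^Y\sim q_Y(\cdot\mid\cH_k^Y),
\]
both in the observed process for $k\le T$ and under $P_w$ for $\tau<k\le t$.}
\end{assumption}

\noindent This is hypothesis (iii), for whichever path implements the level $d$.
The observed law determines the kernels at every history that has positive
probability at some observed date. We call such a history \emph{seen}.

\begin{assumption}[Sufficient Lags]
\label{ass:lags}
\leavevmode
\begin{description}
\item[Part A] (Markov property). \textit{In the cases covered by
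Assumption~\ref{ass:transport}, each modifier is independent of all earlier
variables given its history.}
\item[Part B] (Buffer). $M\ge\max(B+L_x,\ B+L_y,\ L_z,\ L_{xx},\ L_{xy})$.
\end{description}
\end{assumption}

\noindent FLB rely on Part~A when they multiply kernels to obtain joint laws.
They rely on Part~B when they construct the histories inside the window from the
entries of the episode. Part~B concerns only the choice of $M$.

\begin{assumption}[Recursive Positivity]
\label{ass:pos}
\textit{If $f(c)>0$, then $P(D=d,C=c)>0$. For the modifiers after date $\tau$, up
to and including $X_a$, every history of positive probability under the plans is
seen.}
\end{assumption}

\noindent This is hypothesis (iv), spelled out so that the historical regression
in \eqref{eq:flb} and the historical transition laws in $f$ are defined.

Two products appear in the result. The first collects the kernels of the entries
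of $U_t$:
\[
q_w(u\mid c)=\prod_{k=a+1}^{t-B}q_X(x_k\mid\cH_k^X)
\prod_{k\in\{a,\dots,t-B\}\cup\{t\}}q_Y(y_k\mid\cH_k^Y).
\]
The second collects the historical treatment probabilities. With $W^{(j)}$ the
$j$th entry of $W$, it is
\[
\pi_w(c,u)=\prod_{j=1}^{K+1}
P\bigl(W^{(j)}=w_j\mid\text{earlier entries of the episode}\bigr).
\]
Both are evaluated at the episode $(c,w,u)$, and an undefined factor of $\pi_w$
is set to zero.

We say that there is \emph{no feedback} if, for every plan, $\pi_w(C_t,U_t)$ is
$P_w$-almost surely a function of $C_t$ alone. This is automatic if $K=0$. It
also holds if each past treatment in the window is independent of the earlier
entries of $U$, given $C$ and the earlier treatments.

\begin{proposition}[Identification of the Future Mean]
\label{prop:main}
\textit{Under Assumptions~\ref{ass:sutva}--\ref{ass:pos}, the following hold.}
\begin{enumerate}
\item[(a)] \textit{Let $p$ be the observed law of the first $\tau$ dates. Then
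$f$ is identified by
\begin{equation}
\label{eq:f}
f(c)=\sum p(x_{1:\tau},z_{1:\tau},y_{1:\tau})
\prod_{k=\tau+1}^{a}q_X(x_k\mid\cH_k^X)
\prod_{k=\tau+1}^{a-1}q_Y(y_k\mid\cH_k^Y).
\end{equation}
The sum is over the trajectories through $x_a$ that end in $c$ and have
$z_k=\tilde z_k$ for $\tau<k<a$.}

\item[(b)] \textit{If there is no feedback, then \eqref{eq:flb} holds. In
general,
\begin{equation}
\label{eq:exact}
\E[Y_t(d)]=\sum_c\{m(c)-b(c)\}f(c),
\end{equation}
where
\[
b(c)=\frac{\sum_{w\in h^{-1}(d)}
\Cov_w\bigl(\pi_w(c,U_t),\,Y_t\mid C_t=c\bigr)}{P(D=d\mid C=c)} .
\]
Thus \eqref{eq:flb} holds if and only if $\sum_c b(c)f(c)=0$.}

\item[(c)] \textit{With or without feedback, every plan $w$ satisfies
\begin{equation}
\label{eq:g}
\E[Y_t(d)]=\sum_c\sum_u y\,q_w(u\mid c)\,f(c).
\end{equation}
The right side is identified if, for one plan, all histories of entries of $U_t$
that have positive probability are seen.}
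\end{enumerate}
The proof is given in Appendix~\ref{sec:proofmain}.
\end{proposition}

\noindent Part (a) and the first sentence of part (b) are FLB's conclusion.
Part (c) is the g-formula for this setting. It shows that their claim of
identifiability survives time-dependent confounding, although
formula~\eqref{eq:flb} need not. The support condition in (c) is the reading of
positivity given in the last paragraph of their proof.

In Section~\ref{sec:example} the only plan is $w=(0,0)$, and
$\pi_w=\alpha(\frac34-\frac12X_{t-1})$ with $\alpha=P(W^{(1)}=0\mid C=c)$. The
covariance is $-\alpha/8$ and $P(D=0\mid C=c)=\alpha/2$. So $b(c)=-1/4$, which is
the error found there.

\begin{remark}[Conditioning on the observed past]
By the Markov property, conditioning $P_w$ on an event of the first $\tau$ dates
leaves the later kernels unchanged. The proposition therefore also holds given
$Z_{1:\tau}=\tilde z_{1:\tau}$, or given the whole trajectory through $\tau$. One
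replaces $p$ by the corresponding conditional law.
\end{remark}

\begin{remark}[General modifiers]
\label{rem:general}
For modifiers in standard Borel spaces, read products of kernels as compositions
and sums as integrals. Read positivity as absolute continuity of each future law
with respect to its historical counterpart, which for $C_t$ is the law of $C$
given $D=d$. Treatments remain binary, so $\pi_w$ is still a function with values
in $[0,1]$. Equation~\eqref{eq:key} in the proof becomes an identity of measures
in $u$, for $f$-almost every $c$, and the rest is unchanged.
\end{remark}

\section{Potential issues invalidating the forecast}
\label{sec:issues}

Each of the three implicit conditions can fail, and \eqref{eq:flb} with it, while
the other two and hypotheses (i)--(iv) hold.

\paragraph{Feedback.}
The example of Section~\ref{sec:example} satisfies
Assumptions~\ref{ass:sutva}--\ref{ass:pos} when $M\ge3$. What fails there is
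Step~3 of FLB's proof, which equates the past and future laws of the intermediate
modifiers given the entire treatment window. By \eqref{eq:key} below, whenever
$f(c)>0$ and $P(W=w,C=c)>0$,
\[
P(U=u\mid W=w,C=c)
=\frac{\pi_w(c,u)}{P(W=w\mid C=c)}\;P_w(U_t=u\mid C_t=c).
\]
The ratio does not involve the final outcome. If instead $P(W=w\mid C=c)=0$, then
$\pi_w(c,\cdot)$ vanishes on the support of $q_w(\cdot\mid c)$. Under our
assumptions, their equality for all paths is therefore equivalent to the absence
of feedback. That condition excludes no case in which their step is valid.

\paragraph{Dependence beyond the stated lags.}
Without the Markov property, the estimand need not be identified by any formula.
Take $B=L_y=1$, $K=0$, $L_x=2$, and let $h$ be the identity. Let past treatments
be independent fair bits, independent of the covariates. Let
$Y_k=X_{k-1}\oplus X_{k-3}$ whatever the treatment, where $\oplus$ is addition
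modulo $2$. In a first model, the $X_k$ are independent fair bits. A second model
differs only in setting $X_{t-1}=X_{t-3}$.

In the second model $X_{t-1}$ is still a fair bit independent of its history
\[
\cH^X_{t-1}=(Z_{t-2},\ X_{t-2},\ X_{t-3}\oplus X_{t-5}).
\]
Every other $X_k$ is fresh, each outcome is a fixed function of its history, and
no new pattern of values can occur. Both models thus satisfy (i)--(iv), for any
buffer, and neither has feedback since $K=0$. They have the same observed law.
Yet $\E[Y_t(d)]$ is $1/2$ in the first and $0$ in the second.

\paragraph{A buffer that is too short.}
Take $B=3$, $K=0$, $L_y=1$, no covariates, and let $h$ be the identity. FLB's
buffer length is then $M=1$. Let $Y_k=Y_{k-3}$ whatever the treatment, and let
each past $Z_k$ be a noisy copy of $Y_{k-3}$. Each outcome copies an entry of its
history, and all four values of $C_s=(Z_{s-4},Y_{s-4})$ occur. So (i)--(iv) and
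the Markov property hold, and again there is no feedback.

The three residue classes of dates modulo $3$ are independent. Hence $C_s$ is
independent of $(Z_{s-3},Y_s)$, in which $Z_{s-3}$ is a noisy copy of
$Y_{s-6}=Y_s$. For $d=0$ this gives $m(c)=1/4$, whereas $\E[Y_t(0)]=1/2$.

\section{Conclusions and discussion}
\label{sec:discussion}

FLB's forecasting formula follows from the chain rule and one centered sum.
Stability of the modifier kernels is the only transportability assumption
required, because the outcome under a future plan already is the potential
outcome of interest.

The proof also shows when an analyst may avoid modeling the modifiers inside the
treatment window. This is safe when past decisions within the window depended
only on its starting history and on earlier treatments. When restrictions were
extended or lifted in response to events within the window, the error is the
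covariance term in \eqref{eq:exact}, and \eqref{eq:g} should be used instead. We
have considered identification only, and leave estimation aside.

\appendix
\section*{Appendix}

\section{Impact of an intervention on the exposure}
\label{sec:exposure}

FLB's Propositions~4 and~5 concern an exposure $S_k$ that follows its natural
course until the window opens. For a discrete exposure, the same argument
applies. Replace $Z_k$ by $S_k$ and let $h$ be the identity, so that $d$ is an
exposure path. There is now a single plan, which sets $W_t=d$ and leaves earlier
exposures alone.

\begin{proposition}[Identification for Exposures]
\label{prop:exposure}
\textit{Suppose Assumptions~\ref{ass:sutva}--\ref{ass:pos} hold, with the
exposures not set by the plan treated as a third kind of modifier in
Assumptions~\ref{ass:transport}, \ref{ass:lags}A and~\ref{ass:pos}. Let $q_S$ be
their kernel and $\cH_k^S$ their history. Then Proposition~\ref{prop:main} holds
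once the constraint $z_k=\tilde z_k$ in \eqref{eq:f} is replaced by the factor
$\prod_{k=\tau+1}^{a-1}q_S(s_k\mid\cH_k^S)$.}

\textit{Suppose also that, without intervention, the process obeys the same
kernels and Markov property through date $t-B$, and reaches only seen histories.
Then the natural law of $W_t$ is identified as the corresponding marginal of}
\[
p(x_{1:\tau},s_{1:\tau},y_{1:\tau})\prod_{k=\tau+1}^{t-B}
q_X(x_k\mid\cH_k^X)\,q_S(s_k\mid\cH_k^S)\,q_Y(y_k\mid\cH_k^Y).
\]
\end{proposition}

\noindent FLB's future average exposure effect contrasts the averages of
$\E[Y_t(d)]$ over this natural law and over a chosen law for $d$. The example of
Section~\ref{sec:example}, with $S_k$ a noisy copy of $X_k$ and $d=(0,0)$, shows
that the feedback term is needed here too.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:main}}
\label{sec:proofmain}

\paragraph{Step 1. The chain rule.}
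Factor $P_w$ in chronological order through $X_a$. The first $\tau$ dates
contribute $p$, by consistency. Each later treatment is fixed and contributes
$1$. Each later modifier contributes its kernel, by
Assumptions~\ref{ass:transport} and~\ref{ass:lags}A. Summing gives \eqref{eq:f},
which is identified by Assumption~\ref{ass:pos}. This proves (a).

Factor an episode in the same way, given its first part. By
Assumption~\ref{ass:lags}B, the history of each entry of $U_s$ is dated between
$s-B-K-M$ and $s-B$, so it consists of earlier entries of the episode. The law of
that entry given all earlier entries is therefore its kernel. This kernel is the
same at every observed date, and hence at the random date $A$. The treatments
contribute $1$ under $P_w$ and $\pi_w$ under $P$. So, whenever $f(c)>0$,
\begin{equation}
\label{eq:key}
\begin{aligned}
P_w(U_t=u\mid C_t=c)&=q_w(u\mid c),\\
P(W=w,\ U=u\mid C=c)&=\pi_w(c,u)\,q_w(u\mid c).
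\end{aligned}
\end{equation}

\paragraph{Step 2. Centering and summing.}
All plans produce the same $C_t$ and, by SUTVA, the same outcome $Y_t(d)$. Hence
\[
\mu(c)=\E_w[Y_t\mid C_t=c]=\sum_u y\,q_w(u\mid c)
\]
does not depend on $w\in h^{-1}(d)$, and $\E[Y_t(d)]=\sum_c\mu(c)f(c)$. This
proves (c).

Multiply the second line of \eqref{eq:key} by $y-\mu(c)$, and sum over $u$ and
$w\in h^{-1}(d)$:
\[
P(D=d\mid C=c)\,\{m(c)-\mu(c)\}
=\sum_{w\in h^{-1}(d)}
\E_w\bigl[\pi_w(c,U_t)\{Y_t-\mu(c)\}\mid C_t=c\bigr].
\]
The sums converge absolutely because $0\le\pi_w\le1$. Each term on the right is
the covariance in the definition of $b(c)$, and it vanishes if there is no
feedback. Thus $\mu(c)=m(c)-b(c)$, and averaging over $f$ proves (b).
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:exposure}}

In the first paragraph of Step~1, each exposure dated $\tau+1,\dots,a-1$ now
contributes $q_S$ in place of $1$. The rest of the proof uses neither how these
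exposures arose nor that treatment is binary. Applying the same factorization
through date $t-B$, without intervention, gives the natural law of $W_t$.
\hfill$\square$

\end{document}
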